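# Parallel Log-Concave Sampling at the Accelerated Rate in Almost Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider parallel gradient-based sampling from a smooth, strongly log-concave distribution on $\mathbb R^d$ with condition number $\kappa$. Mahajan, Zhang, Liang and Liu reach accuracy $\varepsilon$ in about $\log^2(d/\varepsilon)$ rounds with about $\sqrt d\,\varepsilon^{-1/(K-1)}$ processors. They assume bounded derivatives up to order $K$ and leave the dependence on $\kappa$ implicit.

We give a sampler that uses $O(\sqrt\kappa\log(\kappa d/\varepsilon))$ rounds and $\kappa^{1/6}(\kappa d/\varepsilon)^{o(1)}$ processors, each storing $O(d)$ words. It needs no warm start and no smoothness beyond a bounded Hessian. At fixed $\kappa$ and $\varepsilon$ the memory is $d^{1+o(1)}$, and as $d\to\infty$ the number of rounds is optimal up to an absolute constant among samplers with at most $\sqrt d$ processors.

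## 1 Introduction

A basic task in Bayesian computation is to draw a sample from a density
$$\pi(x)\propto e^{-U(x)},\qquad x\in\mathbb R^d,\tag{1}$$
where $U$ is $m$-strongly convex and $L$-smooth and is accessed through its gradient. The cost depends on $d$, on $\kappa=L/m$ and on the accuracy $\varepsilon$. We write $\Lambda=\log(10\kappa d/\varepsilon)$.

Discretized Langevin dynamics evaluate gradients one after another. Picard iteration updates a whole stretch of the trajectory at once, which makes the number of rounds polylogarithmic in $d/\varepsilon$ [SL19, ACV24, YD25, ZS25]. The price is one processor and one stored vector for each point of the time grid.

Mahajan et al. [MZLL25] lower this price with Langevin dynamics of order $K$. Their main theorem still needs $\sqrt d$ processors and bounds on higher derivatives, and they leave the dependence on $\kappa$ open. In comparison, accelerated gradient descent minimizes $U$ in $O(\sqrt\kappa\Lambda)$ rounds with $O(d)$ memory. This suggests the following question.

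> *Can sampling be done in as few rounds as accelerated optimization, with memory almost linear in the dimension?*

We show that it can. The contributions are these.

- We obtain $O(\sqrt\kappa\Lambda)$ rounds with $\kappa^{1/6}\exp(O(\sqrt\Lambda\log\Lambda))$ processors, under the Hessian bounds alone.
- We introduce a leapfrog chain for the Gaussian-smoothed target that is exactly stationary. We prove an accelerated rate for it from a cold start, directly in discrete time.
- We give a recursive evaluation of smoothed gradients whose dependencies are weak enough to be resolved by the same Picard iteration as the chain. The recursion therefore costs no additional rounds.

**Table 1.** A subscript $\kappa$ hides dependence on $\kappa$ and on other regularity constants. Tildes hide logarithms of the displayed quantity.

| Method | Restriction | Adaptive complexity | Space complexity |
|---|---|---|---|
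| [SL19, ACV24, YD25] | none | $\widetilde O_\kappa(\Lambda^2)$ | $\widetilde O_\kappa(d^{3/2}/\varepsilon)$ |
| [ZS25] | none | $O(\kappa\log(2\kappa)\Lambda)$ | $\widetilde O(\kappa^2d^2/\varepsilon^2)$ |
| [MZLL25, Thm. 1] | $K$ bounded derivatives | $\widetilde O_\kappa(\Lambda^2)$ | $\widetilde O_\kappa(d^{3/2}\varepsilon^{-\frac1{K-1}})$ |
| [MZLL25, Thm. 2] | $r$ smooth ridge functions | $\widetilde O_\kappa(\Lambda^2)$ | $\widetilde O_\kappa(d\max\{\sqrt r,d^{\frac1{2K-2}}\}\varepsilon^{-\frac1{K-1}})$ |
| [Ope26] | $\kappa=2$, $\varepsilon=1/10$ | $d^{o(1)}$ | not bounded |
| **Theorem 1** | none | $O(\sqrt\kappa\Lambda)$ | $\kappa^{1/6}d\,(\kappa d/\varepsilon)^{o(1)}$ |

### 1.1 Related work

The closest work in technique is [Ope26], which proves that $d^{o(1)}$ queries suffice at $\kappa=2$ and constant accuracy. We take several ideas from it:

- returning a smoothed gradient with Gaussian noise, and producing this output by a measure-preserving flow;
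- absorbing noise in the argument into Gaussian seeds;
- bounding all matrix unfoldings of cumulant tensors (Lemma 12 follows its proof).

Our centering flow and recursion are different and give explicit bounds. Gaussian smoothing with Picard iteration, and unevaluated Picard iterates, appear in [CCLZ26a, CCLZ26c].

Zhou and Sugiyama [ZS25] reached $O(\log d)$ rounds, with coefficient $\kappa\log\kappa$. Dogariu [Dog26] proved lower bounds on the number of rounds. He asked how this coefficient grows with $\kappa$, and whether $d^{o(1)}$ processors suffice at logarithmic depth. Theorem 1 answers the second question, and it answers the first for samplers with at most $\sqrt d$ processors. Zhou and Suzuki [ZS26] showed that $\exp(\Omega(\log^{1/3}d))$ queries are necessary, so rounds and processors cannot both be polylogarithmic.

Lu [Lu26] proved accelerated entropy decay for underdamped Langevin dynamics using the second variation of $W_2^2$. Inequality (11) is a weaker, discrete counterpart of that estimate. Sequential samplers with $\widetilde O(\sqrt\kappa d^{1/4})$ queries from a warm start are given in [CCLZ26b, YGC26]. Our passage from $W_2$ back to relative entropy is modeled on the recursive warm start generator of [CCLZ26a]. We also use the proximal sampler [LST21, CCSW22], the heat-flow transport of [KM12], polynomial collocation [LSV18], and a random quadrature node as in [SL19].

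### 1.2 Organization

Section 2 fixes the setting. Section 3 describes the dynamics and the algorithm. Section 4 states the results and outlines the proof, and Section 5 discusses limitations. Full proofs are in the appendix.

## 2 Preliminaries

**Definition 1 (Adaptive and space complexity).** In one *round*, an algorithm evaluates $\nabla U$ at a batch of points, one per processor. Its *adaptive complexity* is the number of rounds. Its *space complexity* is the number of real words it stores.

**Definition 2 (Split norm).** Dividing the indices of a tensor $T$ into two nonempty groups turns $T$ into a matrix. We write $|T|_*$ for the largest operator norm among these matrices.

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $mI\preceq\nabla^2U\preceq LI$, with $0<m\le L$ known.

**Assumption 2.** $\nabla U(0)=0$.

**Convergence metrics and notations.** We use the Wasserstein distance $W_2$, total variation $\mathrm{TV}$ and relative entropy $\mathrm{KL}$. Inside them, a random vector stands for its law. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. In algorithms, each $\xi$ is a fresh standard Gaussian vector. The *mass* of a linear combination is the sum of the absolute values of its coefficients. Constants $C$ and those in $O(\cdot)$ are absolute.

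## 3 Smoothed leapfrog dynamics and its discretization

Rescale space so that $L=1/2$ and $m=1/(2\kappa)$. This changes neither $\mathrm{TV}$ nor $\sqrt mW_2$. The algorithm works with potentials $V$ equal to $U$ plus a known quadratic, with $\alpha I\preceq\nabla^2V\preceq I$ and minimizer $x_\star$. Define
$$e^{-V_s}=e^{-V}*\mathcal N(0,sI),\qquad g_s=\nabla V_s,\qquad \pi_s\propto e^{-V_s},\qquad \nu_{s,y}(x)\propto e^{-V(x)-|x-y|^2/(2s)}.$$
Fix a center $y$ and a scale $t=h^2\le1$. For $|\rho|\le5/8$ put
$$\Psi_\rho(v)=\tfrac12|v|^2+V_{t(1-\rho^2)}(y+h\rho v),\qquad \mu^y_\rho\propto e^{-\Psi_\rho},\qquad f_\rho(v)=h^{-1}g_{t(1-\rho^2)}(y+h\rho v).$$
Thus $\mu_0^y$ is the standard Gaussian law, whose density we call $\varphi$. Let $\Phi^y_{\rho\to\rho'}$ be the flow of
$$\dot v_\rho=-t\,f_\rho(v_\rho).\tag{2}$$
Appendix H verifies three facts.

- **(P1)** $\Phi^y_{\rho\to\rho'}$ maps $\mu^y_\rho$ to $\mu^y_{\rho'}$.
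- **(P2)** If $v\sim\mu^y_\rho$ and $0\le\beta\le1$, then $\beta v+\sqrt{1-\beta^2}\,\xi\sim\mu^y_{\beta\rho}$.
- **(P3)** $\Pi_\pm(y,p):=\pi_t(y)\mu^y_{\pm1/2}(p)=\pi_{3t/4}(y\pm hp/2)\varphi(p)$. Hence $(y,p)\mapsto(y+hp,p)$ maps $\Pi_+$ to $\Pi_-$.

For a friction $\gamma\in(0,1/4]$ let $\beta=\sqrt{1-\gamma}$ and $\rho_+=1/(2\beta)$. By (P1)–(P3), the chain
$$p_{n+1}=\beta\,\Phi^{y_n}_{-1/2\to\rho_+}(p_n)+\sqrt\gamma\,\xi,\qquad y_{n+1}=y_n+hp_{n+1}\tag{3}$$
leaves $\Pi_-$ exactly invariant.

### 3.1 Discretization

We use an integer $k=\Theta(\Lambda)$ and a number $M=\exp(O(\sqrt k\log k))$, both fixed in Appendix A.

**The kick.** Let $\rho_-\in\{-1/2,0\}$ and $\mathcal J=[\rho_-,\rho_+]$. Lemma 9 supplies an interpolation rule $\mathcal I\phi=\sum_{j\ge1}\ell_j\,\phi(u_j)$ on $\mathcal J$, with $k^{O(1)}$ nodes and $\sum_j|\ell_j|\le2$. Approximate (2) by the solution of
$$\hat v_\rho=p-t\sum_{j\ge1}\Big(\int_{\rho_-}^\rho\ell_j\Big)f_{u_j}(\hat v_{u_j}).\tag{4}$$
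Draw $u_0=\tau$ uniformly from $\mathcal J$ and set
$$Q_\tau\phi=\int_{\mathcal J}\mathcal I\phi+|\mathcal J|\big(\phi(\tau)-\mathcal I\phi(\tau)\big)=:\sum_{i\ge0}q_i\phi(u_i).\tag{5}$$
This rule has mass at most $6$. It is very accurate on smooth curves and unbiased on all curves.

Put $y_i=y+hu_i\hat v_{u_i}$ and $s_i=t(1-u_i^2)$. Neither $y_i$ nor $g_{s_i}(y_i)$ is available exactly. The routine Eval of Appendix B instead returns a vector $R_i$ whose law is close to $\mathcal N(g_{s_i}(y_i),\sigma_i^2I)$, for a requested noise level $\sigma_i$.

To *pad* an expression $w+\sum_ic_iR_i$ *to variance* $s$ means to add $(s-\sum_ic_i^2\sigma_i^2)^{1/2}\xi$ to it. With independent $R_i$ and $\sigma_i=\sqrt\gamma/(12h)$, define
$$\mathrm{Kick}(y,p;t,\gamma,\rho_-)=\beta p-\beta h\sum_iq_iR_i,\quad\text{padded to variance }\gamma.$$
The padding has variance at least $3\gamma/4$.

**Removing the smoothing.** $\mathrm{Denoise}(y,t)$ repeats $5k$ times
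$$y\leftarrow y+\tfrac12\sqrt t\;\mathrm{Kick}(y,\xi;t,\tfrac14,0),\qquad t\leftarrow 3t/4,$$
and then returns $y+\sqrt t\,\xi$. It approximates $\nu_{t,y}$ for the original $t$ and $y$.

> **Algorithm 1.** Start from $x=\sqrt2\,\xi$. Repeat $x\leftarrow\mathrm{Cycle}(x;U,m)$ a total of $k$ times. Return the projection of $x$ onto the centered ball of radius $2^{k/30}$.
>
> $\mathrm{Cycle}(x;V,\alpha)$:
> 1. Set $h=\alpha^{1/6}M^{-2/3}$, $t=h^2$ and $\gamma=h\sqrt\alpha$.
> 2. If $\alpha\ge1/32$, repeat $x\leftarrow\mathrm{Denoise}(x+h\xi,t)$ a total of $\lceil2/(\alpha t)\rceil$ times and return $x$.
> 3. Set $N=\lceil C_0/\gamma\rceil$. Draw $n_*\in\{1,\dots,N-1\}$ with probabilities proportional to $n(N-n)$.
> 4. Draw $p_0\sim\mathcal N(0,I)$ and set $y_0=x+hp_0/2+\sqrt{3t/4}\,\xi$.
> 5. For $0\le n<n_*$ set $p_{n+1}=\mathrm{Kick}(y_n,p_n;t,\gamma,-\frac12)$ and $y_{n+1}=y_n+hp_{n+1}$.
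> 6. With $S=1/(15\alpha)$, set $x=\mathrm{Denoise}(y_{n_*},t)$ and $c=y_{n_*}+\sqrt{S-t}\,\xi$.
> 7. Apply $\mathrm{Cycle}\big(\cdot\,;V+|\cdot-c|^2/(2S),16\alpha\big)$ twice to $x$ and return the result.

Every pair $(V,\alpha)$ that occurs has $m\le\alpha\le1/2$ and $\alpha I\preceq\nabla^2V\preceq(\frac12+\alpha)I$. The parameters satisfy
$$\gamma=M^2t^2,\qquad\gamma^2=t\alpha,\qquad t^3\le\alpha.\tag{6}$$

**Parallel execution.** We cut the run into windows. Within a window we fix the randomness and compute all gradient values together by $O(k)$ Picard iterations. Appendix F gives the details.

## 4 Main results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $U$ satisfy Assumptions 1–2, let $\varepsilon\in(0,1)$, and put*
$$P=\kappa^{1/6}\exp\big(C\sqrt\Lambda\log\Lambda\big).$$
*The output law $\hat\pi$ of the parallel execution of Algorithm 1 satisfies*
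$$\sqrt m\,W_2(\hat\pi,\pi)\le\varepsilon\qquad\text{and}\qquad\mathrm{TV}(\hat\pi,\pi)\le\varepsilon.$$
*Every execution uses at most $C\sqrt\kappa\,\Lambda$ rounds, at most $P$ gradient evaluations per round, and at most $Pd$ words of memory.*

**Remark 1.** Fix $m$ and $L$, as [MZLL25] does. Then $P=(d/\varepsilon)^{o(1)}$. This is asymptotically below the processor counts in both of their theorems, for every fixed order $K$ and every number of ridge directions. The number of rounds falls from about $\Lambda^2$ to $O(\Lambda)$, and their additional assumptions are not needed.

For a lower bound we use [Dog26, Theorem 1.6(iii)], which states the following. Fix $\kappa>1$ and
$$0<c<c_\star(\kappa):=\Big(4\log\tfrac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{-1}.$$
Any sampler that achieves TV error $0.99$ in $\lceil c\log d\rceil$ rounds on all centered Gaussians with $I\preceq\Sigma^{-1}\preceq\kappa I$ needs $\widetilde\Omega(d^{1-c/c_\star(\kappa)})$ queries per round as $d\to\infty$.

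**Corollary 2.** *Fix $\kappa\ge2$ and $\delta\in(0,1/2]$. For all large $d$, the least number of rounds that achieves TV error $1/10$ under Assumptions 1–2 with $d^\delta$ processors is $\Theta(\sqrt\kappa\log d)$. The implied constants are absolute.*

**Proof overview.** The proof has four parts.

1. *Discretization.* From a cold start the momentum is far from equilibrium, so the path (2) need not be smooth. Because (5) is unbiased, the resulting error increases entropy only at second order, and the friction removes this increase (Lemma 5).
2. *Contraction.* Let $\mathcal E$ be the initial relative entropy. A second-difference inequality for $W_2^2$ gives $\alpha W_2^2\ll\mathcal E$ after time $Nh=O(\alpha^{-1/2})$. This controls the coarse variable $c$. Given $c$, the target is sixteen times more convex, so each of the two recursive calls takes a quarter of the time (Proposition 4).
3. *Evaluation.* Eval makes two kinds of corrective calls. One kind has a very small weight. For the other kind, the bound on the weight is squared at each step. Only $O(\sqrt k)$ corrective calls can therefore be nested (Proposition 7).
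4. *Picard iteration.* The total simulated time is $O(\sqrt\kappa\,k)$, and a window of length $k$ takes $O(k)$ rounds (Proposition 8).

## 5 Discussion

Smooth strongly log-concave sampling needs no more rounds than accelerated gradient descent, up to a constant. This is achieved with memory $d^{1+o(1)}$ whenever $\kappa=d^{o(1)}$ and $1/\varepsilon\le d^{O(1)}$.

There are three limitations. First, the processor count contains a factor $\kappa^{1/6}$, which comes from the condition $\gamma\gg t^2$. We do not claim that this factor, or the total number of queries, is optimal. Second, Corollary 2 concerns fixed $\kappa$ and constant accuracy as $d$ grows. Third, the constants are large, so the algorithm is not practical as written.

## References

- [ACV24] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT 2024.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
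- [CCLZ26a] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
- [CCLZ26b] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
- [CCLZ26c] F. Chen, S. Chewi, J. Lu, M. S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
- [CCSW22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022.
- [Dog26] E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- [KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.
- [LSV18] Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.
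- [Lu26] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- [MZLL25] J. Mahajan, K. Zhang, F. Liang, J. Liu. Fast and efficient parallel sampling using higher order Langevin dynamics. arXiv:2510.18242.
- [Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- [SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS 2019.
- [YD25] L. Yu, A. Dalalyan. Parallelized midpoint randomization for Langevin Monte Carlo. 2025.
- [YGC26] B. Yuan, W. Guo, Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
- [ZS25] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. ICML 2025.
- [ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

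## Appendix roadmap

Appendix A fixes parameters and operators, and Appendix B defines Eval. Appendix C shows that one cycle halves the relative entropy. Appendix D deduces the main results. Appendix E bounds the discretization errors, and Appendix F treats the parallel execution. Appendix G proves the derivative bounds behind the interpolation. Appendix H contains the standard facts (F1)–(F4) and some short calculations.

## A Settings and notations

Set
$$J_1=\lceil\log_2k\rceil,\quad J_2=\lceil\sqrt k/J_1\rceil,\quad D=J_1J_2,\quad B=k^{C_1},\quad M=B^{8D},\quad\theta_n=B^{4n-6D},\quad\epsilon_0=4^{-k}\sqrt d.$$
The constant $C_1\ge3$ is fixed in Lemma 3 and $C_0$ in Proposition 4. We then take $k$ to be a sufficiently large constant multiple of $\Lambda$, rounded up. Thus $\sqrt k\le D\le2\sqrt k$, we may assume that $k$ exceeds any given absolute constant, and
$$\max\{d,\,2\kappa,\,1/\varepsilon,\,M\}\le2^{k/100}.\tag{7}$$

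Fix $y$ and $t$, and omit $y$ from the notation. Put $H=\nabla^2V_{t(1-\rho^2)}(y+h\rho v)$. We work with pairs $(v,G)$ of law $\mu_\rho\otimes\mathcal N(0,I)$. The adjoints of $\nabla_v$ and $\nabla_G$ under this law act on one index of a tensor:
$$\delta_vT=\sum_i(\partial_i\Psi_\rho-\partial_{v_i})T_i,\qquad\delta_GT=\sum_i(G_i-\partial_{G_i})T_i.$$
Write $\nabla_\zeta=h\nabla_y$ and define
$$\mathsf u=(\delta_GH,-\delta_vH),\qquad\mathcal D_1=\partial_\rho-tf\cdot\nabla_v,\qquad\mathcal D_2=\mathsf u\cdot\nabla_{(v,G)}.$$
Here $\delta_GH=HG$. The field $\mathsf u$ is smooth, grows linearly, and satisfies $\delta_v(HG)-\delta_G(\delta_vH)=0$. Together with (P1), this shows that the flow of $\lambda_1\mathcal D_1+\lambda_2\mathcal D_2$ keeps the law of $(v,G)$ equal to $\mu_\rho\otimes\mathcal N(0,I)$ at the current value of $\rho$. Appendix H verifies that
$$\mathcal D_1f=\delta_vH,\qquad\mathcal D_1H=\delta_v\nabla_\zeta H+2t\rho H^2.\tag{8}$$

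## B Additional details of Algorithm 1

A *system* is a finite set of nodes $i$, with scales $s_i\in(0,1]$, offsets $w_i\in\mathbb R^d$, and rows $(c_{ij})_j$ of mass at most $1/2$. Its *positions* are the solution of
$$y_i=w_i+\sum_jc_{ij}\,g_{s_j}(y_j).$$
Each $g_s$ is $1$-Lipschitz, so the solution exists and is unique. Moving all offsets by at most $r$ moves all positions by at most $2r$. The algorithm knows the offsets but not the positions. The *load* of row $i$ is $\sum_j|c_{ij}|\max\{1,\sqrt{s_j/s_i}\}$.

By (4), the points $y_i$ in Kick are the positions of a system with at most $B$ nodes. Its offsets are $y+hu_ip$, its scales lie in $[t/2,t]$, and its rows have mass at most $2t$.

A *template* at scale $t=h^2$ is a system with scales in $[t/2,t]$ and offsets $y+h\lambda_lz+h\lambda_l'G$, where $\lambda_l,\lambda_l'\in[0,1]$. Its scalar data do not depend on $V,y,z,G$.

**Lemma 3.** *Let $0<a,t\le\theta\le1/(2B)$. There is a template with at most $B$ nodes and rows of mass at most $B\theta$, whose node $0$ has scale $3t/4$ and offset $y+hz/2$. There are also numbers $b_l$ of mass at most $Ba/\theta$ such that*
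$$\Gamma=g_{s_0}(y_0)+\sum_lb_l\,g_{s_l}(y_l)-\frac haG$$
*satisfies $W_2\big(\Gamma,\mathcal N(g_t(y),h^2a^{-2}I)\big)\le2^{-k}\sqrt d$ for every $y$, when $z$ and $G$ are independent standard Gaussians.*

The proof is in Appendix E.3.

Each recursive call below is assigned a *factor*. The *weight* of a call is the product of the factors on its path from the root. Nodes added during a call are discarded when it returns. Kick uses $R_i=\mathrm{Eval}(i,\sigma_i,0)$.

> $\mathrm{Eval}(i,\sigma,n)$. Write $t=h^2=s_i$, $y=y_i$, $a=\sqrt8\,h/\sigma$ and $\eta=3Ba/\theta_n$.
> 1. If the weight is at most $2^{-k}$, return $\nabla V(w_i)+\sigma\xi$.
> 2. For each $j$ with $c_{ij}\ne0$, make the *locating call* $R_j=\mathrm{Eval}\big(j,\sqrt{s_j}/(4B\theta_n),n+1\big)$, with factor $8|c_{ij}|$. Let $\hat w$ be $w_i+\sum_jc_{ij}R_j$ padded to variance $t/4$.
> 3. If $t\le4^{-k}$, return $\nabla V(\hat w)+\sigma\xi$.
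> 4. Draw $G\sim\mathcal N(0,I)$ and append the template of Lemma 3 for $(t,a,\theta_n)$. Give its node $l$ the offset $w_i+2\lambda_l(\hat w-w_i)+h\lambda_l'G$, and add the entries $(1-2\lambda_l)c_{ij}$ to its row.
> 5. On the new nodes, make the *main call* $R=\mathrm{Eval}(0,\sqrt{3/4}\,\sigma,n)$ with factor $1$. For $b_l\ne0$, make the *side calls* $R_l'=\mathrm{Eval}(l,\sigma/\eta,n+1)$ with factors $|b_l|$.
> 6. Pad $R+\sum_lb_lR_l'$ to variance $7\sigma^2/8$, subtract $\sigma G/\sqrt8$, and return the result.

Line 4 leaves the old positions unchanged. Substituting $y=w_i+\sum_jc_{ij}g_{s_j}(y_j)$ shows that the new positions are exactly those of the template with $z=2(\hat w-y)/h$. Since $\lambda_0=1/2$, node $0$ receives no extra entries. Proposition 7 checks that all lines are well defined.

## C Entropy contraction

This section concerns the sequential execution. It uses Lemmas 5 and 6.

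**Proposition 4.** *For a suitable $C_0$ and every pair $(V,\alpha)$ in Algorithm 1, an input $x$ with $\mathcal E=\mathrm{KL}(x\|\pi_0)<\infty$ gives*
$$\mathrm{KL}\big(\mathrm{Cycle}(x;V,\alpha)\,\|\,\pi_0\big)\le\tfrac12\mathcal E+2^{-k/4}/\alpha.$$

*Proof.* Put $\omega=2^{-k/3}$. By (7), each of $1/\alpha$, $1/t$ and $1/\gamma$ is at most $2^{k/50}$. Suppose the current state has relative entropy at most $\mathcal E'$. Then (F1) and (F2) give $\mathbb E|y-x_\star|^2\le C(d+\mathcal E')/\alpha$. Hence the means of the quantity $\chi$ in Lemma 5 and of the bound in Lemma 6 are at most
$$2^{-0.47k}(1+\mathcal E').\tag{9}$$

If $\alpha\ge1/32$, each repetition in line 2 divides the relative entropy by at least $1+\alpha t$, by (F2), and adds at most (9). The result is at most $\mathcal E/4+\omega(1+\mathcal E)$, which suffices.

Now let $\alpha<1/32$ and assume the claim for $16\alpha$. For the analysis, continue line 5 up to time $N$.

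*Step 1: dissipation.* Define
$$\mathcal E_n=\mathrm{KL}\big((y_n,p_n)\|\Pi_-\big),\qquad\mathcal K_n=\mathbb E\,\mathrm{KL}\big(p_n|y_n\,\big\|\,\mu^{y_n}_{-1/2}\big),\qquad\mathsf W_n=W_2^2(y_n,\pi_t).$$
Let $\chi_n$ be the mean of $\chi$ at time $n$. Line 4 maps $\pi_0$ to $\Pi_-$, so $\mathcal E_0\le\mathcal E$. The chain rule, (P3) and Lemma 5(b) give
$$\mathcal E_{n+1}\le\mathcal E_n-\gamma\mathcal K_n/4+C\chi_n/\gamma.$$
Put $\bar{\mathcal E}=\mathcal E+\omega(1+\mathcal E)$. Summing and using (9) and (F1), we obtain
$$\mathcal E_n\le\bar{\mathcal E},\qquad\sum_{n<N}\mathcal K_n\le4\bar{\mathcal E}/\gamma,\qquad\mathsf W_n\le4\bar{\mathcal E}/\alpha.\tag{10}$$

*Step 2: a second-difference inequality.* We claim that for $1\le n<N$,
$$\mathsf W_{n+1}-\mathsf W_n+\beta(\mathsf W_{n-1}-\mathsf W_n)\le-\tfrac14\gamma^2\mathsf W_n+Ct\mathcal K_n+C\chi_n/\alpha.\tag{11}$$

Write $(y,p)=(y_n,p_n)$ and $v_\rho=\Phi^y_{-1/2\to\rho}(p)$. Conditionally on $y$, couple $v_0$ optimally with a standard Gaussian $v_0^*$. By (P1) and (F1), $\mathbb E|v_0-v_0^*|^2\le2\mathcal K_n$. Couple $y$ optimally with $y^*\sim\pi_t$, independently of $(p,v_0^*)$ given $y$. Then $v_0^*$ is independent of $y^*$. Put $v_\rho^*=\Phi^{y^*}_{0\to\rho}(v_0^*)$.

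Write $p_{n+1}=\beta(v_{\rho_+}+e_\tau)+\sqrt\gamma\,\xi+r$ as in Lemma 5(a), with $(\tau,\xi)$ independent of $(y,p,y^*,v_0^*)$. Using this same $\xi$, set
$$y_-^*=y^*-hv^*_{-1/2},\qquad y_+^*=y^*+h(\beta v^*_{\rho_+}+\sqrt\gamma\,\xi).$$
Both have law $\pi_t$, by (P1)–(P3). With $\Delta=y-y^*$ and $u_\rho=v_\rho-v_\rho^*$,
$$y_{n-1}-y_-^*=\Delta-hu_{-1/2},\qquad y_{n+1}-y_+^*=\Delta+h(\beta u_{\rho_+}+\beta e_\tau+r).$$
Since $\mathbb E\langle\Delta,e_\tau\rangle=0$, the left side of (11) is at most
$$\mathbb E\Big[2h\beta\langle\Delta,u_{\rho_+}-u_{-1/2}\rangle+2h|\Delta||r|+Ct\big(\sup_\rho|u_\rho|^2+|e_\tau|^2+|r|^2\big)\Big].\tag{12}$$

By (2) and (F4), $\dot u_\rho=-h\bar H_\rho(\Delta+h\rho u_\rho)$ for an averaged Hessian with $\frac\alpha2I\preceq\bar H_\rho\preceq I$. Let
$$q=\int_{-1/2}^{\rho_+}\langle\Delta,\bar H_\rho\Delta\rangle\,d\rho\ge\tfrac\alpha2|\Delta|^2.$$
Because $\bar H_\rho^2\preceq\bar H_\rho$, we have $\int|\bar H_\rho\Delta|\,d\rho\le\sqrt{2q}$. Grönwall's inequality and integration of $\dot u_\rho$ give
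$$\sup_\rho|u_\rho|\le C(|u_0|+h\sqrt q),\qquad\langle\Delta,u_{\rho_+}-u_{-1/2}\rangle\le-hq+Ct\sqrt q\,\sup_\rho|u_\rho|.$$
Also $2h|\Delta||r|\le t\alpha|\Delta|^2/4+4|r|^2/\alpha$. As $h$ is small and $2\beta\ge\sqrt3$, (12) is at most
$$\mathbb E\big[-tq+t\alpha|\Delta|^2/4+Ct(|u_0|^2+|e_\tau|^2)+C|r|^2/\alpha\big].$$
Lemma 5(a) and (6) now give (11).

*Step 3: averaging.* The left side of (11) equals
$$(\mathsf W_{n+1}-2\mathsf W_n+\mathsf W_{n-1})+(1-\beta)(\mathsf W_n-\mathsf W_{n-1}).$$
Multiply by $n(N-n)$ and sum by parts. The result is at least $-(2N+\gamma N^2)\max_n\mathsf W_n$. The multipliers are at most $N^2/4$ and sum to at least $N^3/8$. Convexity of $W_2^2$, together with (6), (9) and (10), therefore gives
$$W_2^2(y_{n_*},\pi_t)\le\frac{C\bar{\mathcal E}}\alpha\Big(\frac1{(\gamma N)^2}+\frac1{\gamma N}\Big)+\omega(1+\mathcal E).$$
By (F3), $\mathrm{KL}(c\|\pi_S)\le15\alpha\,W_2^2(y_{n_*},\pi_t)$. For large $C_0$ this is at most $\mathcal E/8+C\omega(1+\mathcal E)$.

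*Step 4: recursion.* If $y_{n_*}$ had law $\pi_t$ and Denoise were exact, the pair $(x,c)$ of line 6 would have law $\pi_S(c)\nu_{S,c}(x)$. By (10) and Lemma 6, its relative entropy with respect to this law is at most $\mathcal E+C\omega(1+\mathcal E)$.

The recursive calls have target $\nu_{S,c}$. Apply the induction hypothesis twice, conditionally on $c$. The output then has relative entropy at most
$$\tfrac18\mathcal E+\tfrac14\mathcal E+C\omega(1+\mathcal E)+\tfrac32\cdot\frac{2^{-k/4}}{16\alpha}\le\tfrac12\mathcal E+\frac{2^{-k/4}}\alpha.\qquad\blacksquare$$

## D Proof of main results

### D.1 Proof of Theorem 1

The initial Gaussian has density at most $\kappa^{d/2}$ with respect to $\pi$. By Proposition 4 and (7), after $k$ cycles the sequential execution has relative entropy at most
$$2^{-k}d\log\kappa+4\kappa\,2^{-k/4}\le2^{-k/5}.$$
By Pinsker's inequality and Proposition 8, the parallel output before projection is within $2\cdot2^{-k/10}$ of $\pi$ in total variation.

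Let $R=2^{k/30}$ and $X\sim\pi$. By (F1), $(\mathbb E|X|^4)^{1/2}\le Cd/m\le C2^{k/50}$. Couple the unprojected output maximally with $X$ and project both. Since $(|X|-R)_+\le|X|^2/R$,
$$W_2(\hat\pi,\pi)\le CR\,2^{-k/20}+C2^{k/50}/R\le C2^{-k/75},$$
$$\mathrm{TV}(\hat\pi,\pi)\le2\cdot2^{-k/10}+C2^{k/50}/R^2.$$
Both bounds are at most $2^{-k/100}\le\varepsilon$, and $m\le1$. The resource bounds are those of Proposition 8, because $k=O(\Lambda)$ and $\log M=O(\sqrt k\log k)$. $\blacksquare$

### D.2 Proof of Corollary 2

For large $d$ we have $P\le d^\delta$ and $\Lambda\le2\log d$, so Theorem 1 gives the upper bound. For the lower bound, take $c=c_\star(\kappa)/4$ in the cited theorem. A sampler with $\lceil c\log d\rceil$ rounds then needs $\widetilde\Omega(d^{3/4})$ processors, which exceeds $d^\delta$. Finally, $c_\star(\kappa)\ge(\sqrt\kappa-1)/8\ge\sqrt\kappa/28$. $\blacksquare$

## E Interpolation error

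### E.1 Error of one kick

**Lemma 5.** *Let $M^2t^2\le\gamma\le1/4$ and fix $y$. Let $p$ be random with $\mathcal K=\mathrm{KL}(p\|\mu_{\rho_-})<\infty$. Put*
$$X=\Phi_{\rho_-\to\rho_+}(p),\qquad p^+=\mathrm{Kick}(y,p;t,\gamma,\rho_-),\qquad\chi=2^{-k/2}(d+|y-x_\star|^2+\mathcal K).$$

*(a) One can write $p^+=\beta(X+e_\tau(X))+\sqrt\gamma\,\xi+r$, where $p,\tau,\xi$ are independent, $\xi$ is standard Gaussian, $\mathbb E_\tau e_\tau\equiv0$, and*
$$\|e_\tau(X)\|^2\le Ct^2\mathcal K+C\chi,\qquad\|r\|^2\le Ct^4\mathcal K+C\chi.$$

*(b) $\mathrm{KL}(p^+\|\mu_{1/2})\le(1-\gamma/4)\mathcal K+C\chi/\gamma$.*

*Proof.* Write $\mu=\mu_{\rho_+}$ and $v_\rho=\Phi_{\rho_+\to\rho}(X)$. Define
$$e_\tau(X)=-t\Big(Q_\tau-\int_{\mathcal J}\Big)\big[f_\rho(v_\rho)\big],\qquad r_1=-t\,Q_\tau\big[f_\rho(\hat v_\rho)-f_\rho(v_\rho)\big].$$
Then $p-tQ_\tau[f_\rho(\hat v_\rho)]=X+e_\tau(X)+r_1$, and $\mathbb E_\tau e_\tau\equiv0$. By (P1), $\mathrm{KL}(X\|\mu)=\mathcal K$. By (F1), both $W_2^2(X,\mu)$ and $W_2^2(p,\mu_{\rho_-})$ are at most $2\mathcal K$.

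*The term $e_\tau$.* The matrix $\nabla f_\rho=\rho H$ has operator norm at most $1$. By Lemma 12 it is $C$-Lipschitz in Frobenius norm. Grönwall's inequality for the variational equation shows that $\nabla\Phi$ is also bounded in operator norm and $C$-Lipschitz in Frobenius norm. Hence both $e_\tau$ and $\nabla e_\tau$ are $Ct$-Lipschitz.

Under $\mu$, Lemmas 9 and 10 give $\|e_\tau\|\le C\epsilon_0$ for each $\tau$. Still under $\mu$, integration by parts and (16) give
$$\|\nabla e_\tau\|^2=\mathbb E\langle e_\tau,\delta_v\nabla e_\tau\rangle\le C\epsilon_0\sqrt d.$$
Transferring these bounds through an optimal coupling of $X$ with $\mu$, we get
$$\|e_\tau(X)\|^2+\|\nabla e_\tau(X)\|^2\le Ct^2\mathcal K+C\chi.\tag{13}$$

*The term $r_1$.* Both $\hat v_\rho-p$ and $v_\rho-p$ are $Ct$-Lipschitz functions of $p$. If $p\sim\mu_{\rho_-}$, the exact path satisfies (4) up to $C\epsilon_0$ in $L^2$, so $\|\hat v_\rho-v_\rho\|\le C\epsilon_0$. For the actual $p$ it follows that $\|\hat v_\rho-v_\rho\|\le Ct\sqrt{\mathcal K}+C\epsilon_0$. Thus $\|r_1\|^2\le Ct^4\mathcal K+C\chi$.

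*The evaluations.* We have $t\le1/M$ and $\sqrt{s_i}/\sigma_i\le12/M$, so Proposition 7 applies. By (F1) and (F4), $\|p\|^2\le C(d+|y-x_\star|^2+\mathcal K)$. Conditionally on $(p,\tau)$, couple each $R_i$ optimally with its Gaussian, and split the padding into three parts. This gives
$$p^+=\beta(X+e_\tau(X))+r+\sqrt{\gamma/4}\,\xi_0+\sqrt{\gamma/4}\,\xi_1+\sqrt{\gamma/2}\,\xi_2,\qquad\|r-\beta r_1\|^2\le C\chi.$$
Here $p,\tau,\xi_0,\xi_1,\xi_2$ are independent, and $(\xi_1,\xi_2)$ is independent of $(p,\tau,\xi_0,r)$. This proves (a).

*Entropy.* For fixed $\tau$, the map $x\mapsto x+e_\tau(x)$ is a diffeomorphism. With $X_\tau=X+e_\tau(X)$, a change of variables gives
$$\mathrm{KL}(X_\tau\|\mu)=\mathcal K+\mathbb E\big[\Psi_{\rho_+}(X_\tau)-\Psi_{\rho_+}(X)-\log\det(I+\nabla e_\tau(X))\big].$$
Use $\nabla^2\Psi_{\rho_+}\preceq2I$, and $-\log\det(I+A)\le-\operatorname{tr}A+|A|^2$ for $\|A\|_{\rm op}\le1/2$. The terms linear in $e_\tau$ vanish after averaging over $\tau$. By (13),
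$$\mathbb E_\tau\,\mathrm{KL}(X_\tau\|\mu)\le(1+Ct^2)\mathcal K+C\chi.$$

Let $\tilde p=p^+-\sqrt{\gamma/2}\,\xi_2$, and let $\tilde\mu$ be the law of $\beta X^*+\sqrt{\gamma/2}\,\xi$ with $X^*\sim\mu$. By (F3), the conditional law of $\tilde p$ given $(p,\tau)$ has relative entropy at most $2\mathbb E[|r|^2\mid p,\tau]/\gamma$ with respect to $\mathcal N(\beta X_\tau,\frac\gamma2I)$. The chain rule and convexity give
$$\mathrm{KL}(\tilde p\|\tilde\mu)\le(1+Ct^2+Ct^4/\gamma)\mathcal K+C\chi/\gamma\le(1+\gamma/4)\mathcal K+C\chi/\gamma.$$
By (F2), $\tilde\mu$ is $(1-\gamma/2)^{-1}$-strongly log-concave. Adding $\sqrt{\gamma/2}\,\xi_2$ therefore multiplies the relative entropy by at most $1-\gamma/2$. By (P2) it turns $\tilde\mu$ into $\mu_{1/2}$. This proves (b). $\blacksquare$

**Lemma 6.** *If $t\le1/(2M)$, then $\mathrm{KL}(\mathrm{Denoise}(y,t)\|\nu_{t,y})\le Ck\,2^{-k/2}(d+|y-x_\star|^2)$.*

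*Proof.* Let $X\sim\pi_0$ and let $(\mathsf B_s)$ be an independent Brownian motion. By (P3), $y+hp/2$ with $p\sim\mu^y_{1/2}$ has the law of $X+\mathsf B_{3t/4}$ given $X+\mathsf B_t=y$. So exact kicks, followed by an exact draw from $\nu$ at the last scale and center, produce $\nu_{t,y}$.

By Lemma 5(a), an update at scale $s$ multiplies $\sqrt d+\|y-x_\star\|$ by at most $1+C\sqrt s$. The product of these factors is bounded. Lemma 5(b) with $\mathcal K=0$ then bounds the error of each update. At the last scale $s\le4^{-k}$ and center $y'$, the log-Sobolev inequality gives
$$\mathrm{KL}(\mathcal N(y',sI)\|\nu_{s,y'})\le\tfrac s2\,\mathbb E|\nabla V(y'+\sqrt s\,\xi)|^2.$$
The chain rule finishes the proof. $\blacksquare$

### E.2 Error and cost of Eval

We call the Gaussian draws *seeds* and the values of $\nabla V$ *responses*.

**Proposition 7.** *Consider a system with at most $B$ nodes, scales at most $\theta_0$ and loads at most $B\theta_0$. Suppose $\sqrt{s_i}/\sigma\le\theta_0/(9B^2)$. Then $\mathrm{Eval}(i,\sigma,0)$ is well defined and makes at most $M$ calls. Its call tree and scalar coefficients do not depend on $V$, the offsets or the seeds. Moreover:*

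*(a) The output is a linear combination of seeds with law $\mathcal N(0,\sigma^2I)$, plus a combination of responses of mass at most $2$.*

*(b) Each query point is an original offset, plus a combination of seeds of variance at most $B^2$, plus a combination of earlier responses of mass at most $1/4$.*

*(c) The output is within $2^{-k/2}\mathsf R$ of $\mathcal N(g_{s_i}(y_i),\sigma^2I)$ in $W_2$, where $\mathsf R=\sqrt d+\max_j|w_j-x_\star|$.*

*Proof. Invariants.* We claim that at every call with index $n\le D$:

1. the row of the called node has at most $(n+1)B$ entries and load at most $2B\theta_n$;
2. every row has at most $(n+2)B$ entries and load at most $6B\theta_n$;
3. all scales are at most $\theta_0$, and $\eta\le1/B$.

These hold at the root. A row added in line 4 has a template part of load at most $\sqrt2B\theta_n$ and an inherited part of load at most $2\sqrt2B\theta_n$. This preserves invariant 2. Node $0$ inherits nothing, which gives invariant 1 for the main call. For the other calls, invariant 1 follows from invariant 2 and $\theta_{n+1}=B^4\theta_n$.

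New scales do not exceed the current one. The parameter $\eta$ is unchanged in the main call. It is at most $\eta^2$ in a side call and at most $36/B^2$ in a locating call. This proves invariant 3.

The noise variance before padding is at most $t/4$ in line 2, by invariant 1. In line 6 it is at most $\frac34\sigma^2+\frac19\sigma^2\le\frac78\sigma^2$, because $\sum_l|b_l|\le\eta/3$. So all paddings are possible. The invariants also give the hypotheses of Lemma 3 and keep all row masses below $1/2$.

*Depth and size.* All factors are at most $1$. A locating call has factor at most $16B\theta_D\le B^{-D}$. Since $B\ge2^{J_1}$, any $J_2$ locating calls on a path reduce the weight to at most $2^{-D^2}\le2^{-k}$.

On a part of a path without locating calls, $\eta$ is at least squared at each side call. The $j$-th side call there has factor at most $2^{-2^j}$, so $J_1$ of them also reduce the weight to at most $2^{-k}$.

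Hence every call that passes line 1 has $n\le(J_2-1)+J_2(J_1-1)=D-1$. Each main call multiplies the scale by $3/4$, so at most $5k$ main calls occur in a row. Paths therefore have length at most $k^2$. A maximal sequence of main calls makes at most $(5k+1)(D+2)B\le B^2$ other calls. There are thus at most $B^{2D+2}\le M$ calls.

*Parts (a) and (b).* The statement about seeds in (a) follows by induction from the padding rule. Expanding along main calls and using induction for the side calls bounds the mass by $1+5k\cdot2/B\le2$.

Consequently $\hat w-w_i$ consists of seeds of variance $t/4$ and responses of mass at most $4B\theta_D$. Every offset and query point arises from an original offset by at most $k^2$ increments of the form $2\lambda(\hat w-w_i)+h\lambda'G$ with $\lambda,\lambda'\in[0,1]$. This proves (b), for offsets as well as for query points.

*Part (c).* By (b) and $|\nabla V(w)|\le|w-x_\star|$, every query point and offset is within $CB\mathsf R$ of $x_\star$ in $L^2$. Each system that occurs has at most $B^2$ nodes. By (F4), it satisfies $\max_j|y_j-x_\star|\le2\max_j|w_j-x_\star|+\sqrt d$. So every position is within $CB^2\mathsf R$ of $x_\star$ in $L^2$.

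For a call, consider the $W_2$ distance between $\mathcal N(g_t(y),\sigma^2I)$ and the law of its output, conditionally on the system it receives. Let $\mathrm{err}$ be the $L^2$ norm of this distance. There are three cases.

- If the call returns in line 1, then $\mathrm{err}\le B^3\mathsf R$.
- Otherwise, $\hat w$ is within $\sum_j|c_{ij}|\,\mathrm{err}_j$ of $\mathcal N(y,\frac t4I)$ in the same sense. If the call returns in line 3, (F4) gives $\mathrm{err}\le\sum_j|c_{ij}|\,\mathrm{err}_j+2^{-k}B^3\mathsf R$.
- In the remaining case, condition also on $(\hat w,G)$. The calls of line 5 are then independent. Replacing their outputs by exact Gaussians costs at most $\mathrm{err}_{\rm main}+\sum_l|b_l|\,\mathrm{err}_l$. It turns the output into $\Gamma$ plus an independent $\mathcal N(0,\frac78\sigma^2I)$ vector. The template offsets are $2$-Lipschitz in $\hat w$, so $\Gamma$ is $8$-Lipschitz in $\hat w$. Replacing $\hat w$ by an exact Gaussian therefore costs at most $8\sum_j|c_{ij}|\,\mathrm{err}_j$. Lemma 3 bounds the remaining error by $2^{-k}\sqrt d$.

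Thus every call that passes line 1 satisfies
$$\mathrm{err}\le2^{-k}B^3\mathsf R+\sum_{\rm children}\text{factor}\cdot\mathrm{err}_{\rm child}.$$
Calls that return in line 1 have weight at most $2^{-k}$. Summing over the tree bounds the error at the root by $M2^{-k}B^3\mathsf R\le2^{-k/2}\mathsf R$. $\blacksquare$

### E.3 Proof of Lemma 3

*An exact identity.* Run the flow of $\mathcal D_1+a\mathcal D_2$ from $(v_0,G_0)=(z,G)$, for $0\le\rho\le1/2$. Then $\dot G_\rho=-a\,\delta_vH$. By (8), the derivative of $f+G_\rho/a$ along the flow is $a\mathcal D_2f$. Since $hf_0=g_t(y)$, integration gives
$$hf_{1/2}(v_{1/2})-ah\int_0^{1/2}(\mathcal D_2f)(v_\rho,G_\rho)\,d\rho-\frac haG=g_t(y)-\frac haG_{1/2}.\tag{14}$$
The right side has exactly the required Gaussian law. It remains to discretize the left side.

*Formulas.* A *formula* is a function of $(v,G)$ of the form $h^{-1}\sum_lb_lg_{s_l}(y_l)$, or a pair of such functions. Here the $y_l$ are the positions of a template with $z=v$, and both the number of nodes and the mass of $b$ are $k^{O(1)}$. A formula is $k^{O(1)}$-Lipschitz. It *represents* a field at $\rho$ if the two differ by at most $k^{O(1)}\epsilon_0$ in $L^2(\mu_\rho\otimes\mathcal N(0,I))$, for all $V$ and $y$. For $\rho\ge0$, the field $f_\rho$ is itself a formula with one node.

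*Collocation.* Let $\dot X_u=\theta\phi_u(X_u)$ be one of the flows used below, started at time $u_-$ in its equilibrium law. Suppose formulas $\mathsf f_j$ represent $\phi$ at the nodes $u_j$ of Lemma 9. Define
$$\hat X_u=X_{u_-}+\theta\sum_j\Big(\int_{u_-}^u\ell_j\Big)\mathsf f_j(\hat X_{u_j}).$$
For large $C_1$ the right side is $\frac12$-Lipschitz in the unknowns. By Lemmas 9 and 10, the exact path satisfies the same equation up to $k^{O(1)}\epsilon_0$. Hence $\|\hat X_u-X_u\|\le k^{O(1)}\epsilon_0$.

A formula evaluated at $\hat X_u$ is again a formula in $X_{u_-}$. Indeed, substituting $\hat X_u$ into the offsets leaves the scales and the numbers $\lambda_l,\lambda_l'$ unchanged, and adds mass at most $k^{O(1)}\theta$ to each row.

We use this construction four times, for $\rho\in[0,1/2]$.

1. Follow $\mathcal D_1$ on $[\rho,\rho+\frac18]$, so that $\phi=-(t/\theta)f$. Apply the differentiation rule of Lemma 9 to $f$ along the path. By (8), this represents $\delta_vH$ at $\rho$.
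2. At $\rho=0$ we have $\delta_vH=\nabla^2V_t(y)v$. Use this case of item 1 with center $y+h\rho v$, scale $t(1-\rho^2)$ and input $G$. Its error bound is uniform in the center, and $G$ is independent of $v$. This represents $HG$ at $\rho$, so $\mathsf u$ is now represented.
3. Follow $\theta\mathcal D_2$ for unit time at fixed $\rho$, so that $\phi=\mathsf u$. Differentiating $f$ at time zero represents $\theta\mathcal D_2f$.
4. Follow $\mathcal D_1+a\mathcal D_2$ on $[0,\frac12]$, so that $\phi=-(t/\theta)(f,0)+(a/\theta)\mathsf u$. Node $0$ is the evaluation of $f_{1/2}$ at the endpoint. Write the integral term in (14) as $(a/\theta)\,h\int\theta\mathcal D_2f$. Interpolate the integrand by Lemma 9, and use item 3 at the nodes.

All scales are at least $(1-\frac{25}{64})t\ge t/2$, and all $\lambda_l,\lambda_l'$ lie in $[0,1]$. The template has $k^{O(1)}$ nodes and rows of mass $k^{O(1)}\theta$. The weights $b_l$ have mass $k^{O(1)}a/\theta$. The error is $k^{O(1)}\epsilon_0\le2^{-k}\sqrt d$. None of these exponents depends on $C_1$, so we may choose $C_1$ larger than all of them. $\blacksquare$

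## F Picard convergence error

Draw all indices $n_*$ and nodes $\tau$ independently of the seeds, and condition on them. A *step* is one iteration of line 5 of Cycle or one call of Denoise, together with the adjacent operations that make no queries. The *duration* of a step is $t$ in line 2 and $h$ otherwise.

The *state* $\mathsf x$ consists of the current position, the current momentum, and the centers $c$ of the active recursive calls. Let $|\mathsf x|$ be the largest norm among these vectors.

Cut the run into consecutive windows of duration between $k$ and $k+1$, allowing the last to be shorter. Fix the seeds of a window. Given a list $\mathsf g$ of proposed responses for all its queries, compute all states and query points from $\mathsf g$. This takes only linear operations. Then evaluate all the responses in one round, and call the new list $\mathcal T\mathsf g$. The parallel execution continues from the state computed from $\mathcal T^\nu0$, where $\nu$ is a large constant multiple of $k$.

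**Proposition 8.** *The parallel execution uses $O(\sqrt\kappa\,k)$ rounds, $\kappa^{1/6}M^{O(1)}$ queries per round, and $d\kappa^{1/6}M^{O(1)}$ words. Before projection, its output is within $2^{-k/10}$ of the sequential output in total variation.*

*Proof. Resources.* A top-level cycle makes $2^j$ calls with $\alpha=16^jm$. Each such call has duration at most $C/\sqrt\alpha$, not counting its recursive calls. The total duration of the run is therefore at most
$$Ck\sum_{j\ge0}2^j4^{-j}\sqrt{2\kappa}=O(\sqrt\kappa\,k).$$
So there are $O(\sqrt\kappa)$ windows, with $O(k)$ rounds each.

Every step has duration at least $\kappa^{-1/6}M^{-2}$. By Proposition 7, it involves $M^{O(1)}$ queries, vectors and scalars. This gives the bounds on queries and memory. It also shows that there are at most $2^{k/10}$ steps.

*Contraction.* Let step $n$ of a window occupy the time interval $[T_n,T_{n+1}]$, with $T_0=0$. Write $\Delta$ for differences between the computations from two lists of responses.

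By Proposition 7(a), responses enter a Kick with mass at most $12h$. They enter Denoise with mass at most $\sum_{l\ge0}6t(3/4)^l=24t$. Hence
$$|\Delta\mathsf x_{n+1}|\le e^{T_{n+1}-T_n}|\Delta\mathsf x_n|+24(T_{n+1}-T_n)\max_i|\Delta\mathsf g_{n,i}|.$$
A response is $1$-Lipschitz in its query point and in the centers. By Proposition 7(b) and $\frac14+24t\le\frac12$,
$$|\Delta(\mathcal T\mathsf g)_{n,i}|\le3|\Delta\mathsf x_n|+\tfrac12\max_{i'}|\Delta\mathsf g_{n,i'}|.$$
Let $|\mathsf g|_w=\max_{n,i}e^{-300T_n}|\mathsf g_{n,i}|$. Summing the first inequality gives $|\Delta\mathsf x_n|\le\frac{24}{299}e^{300T_n}|\Delta\mathsf g|_w$. The second then shows that $\mathcal T$ contracts $|\cdot|_w$ by the factor $3/4$.

Fix the initial state $\mathsf x_0$ of the window. By Assumption 2, Proposition 7(b) and (7), the $L^2$ norm of $|\mathcal T0|_w$ is at most $e^{Ck}(1+|\mathsf x_0|)$. So the residual $\varrho=\max_{n,i}|(\mathcal T^{\nu+1}0-\mathcal T^\nu0)_{n,i}|$ satisfies
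$$\|\varrho\|\le(3/4)^\nu e^{Ck}(1+|\mathsf x_0|).$$

*Comparison of laws.* Let $\mathsf x_n$ be the states computed from $\mathcal T^\nu0$. Run step $n$ sequentially from $\mathsf x_n$, with the same seeds. By the factor $\frac12$ above, its responses differ from those in $\mathcal T^\nu0$ by at most $2\varrho$.

In each step, responses affect the new state only through one vector, the output of Kick or Denoise. That vector includes a final Gaussian of variance at least $8^{-k}$. No response of this step or an earlier one depends on that Gaussian, in any iterate. Condition on all other seeds up to step $n$. The two versions of the vector are then Gaussians with equal covariance, whose means differ by at most $48\varrho$.

By the chain rule and convexity, the relative entropy of the parallel state sequence with respect to the sequential one is at most $C\,2^{k/10}8^k\|\varrho\|^2$. For large $\nu/k$, the two transition laws of the window are therefore within $2^{-k}(1+|\mathsf x_0|)$ in total variation.

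It remains to bound $\mathbb E|\mathsf x_0|$ under the sequential execution. Compare it with the run started from $\pi$ that uses the exact chain (3) and exact draws from $\nu_{t,y}$. In that run, every component of the state has law $\mathcal N(0,I)$ or $\pi*\mathcal N(0,sI)$ with $0\le s\le1/m$. By Lemmas 5 and 6, (9) and the chain rule, one step raises the relative entropy $\mathcal E'$ between the two states by at most $2^{-k/3}(1+\mathcal E')$. Hence $\mathcal E'\le C(1+d\log\kappa)$ throughout, and (F1) and (F2) give $\mathbb E|\mathsf x_0|\le2^{k/10}$. Summing the total variation errors over the windows completes the proof. $\blacksquare$

## G Technical bounds for the interpolation error

### G.1 Interpolation of smooth curves

**Lemma 9.** *Fix $C_2$ and an interval $\mathcal J$ of length between $1/8$ and $2$, and let $k$ be large. There are $k^{O(1)}$ nodes $u_j\in\mathcal J$, piecewise polynomials $\ell_j$ with $\sum_j|\ell_j|\le2$, and numbers $\ell_j'$ of mass $k^{O(1)}$ with the following property. If a smooth random curve satisfies $\sup_u\|\phi^{(k)}(u)\|\le\sqrt d\,k^{C_2k}$, then*
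$$\sup_u\Big\|\phi(u)-\sum_j\ell_j(u)\phi(u_j)\Big\|\le\epsilon_0,\qquad\Big\|\phi'(\min\mathcal J)-\sum_j\ell_j'\phi(u_j)\Big\|\le\epsilon_0.$$

*Proof.* Divide $\mathcal J$ into $\lceil k^{C_2+2}\rceil$ equal blocks. On each block, let $\mathsf P$ interpolate $\phi$ at $k$ Chebyshev nodes. The Lebesgue constant is at most $2k$. By Markov's inequality for polynomials, $\mathsf P'(u)$ is a combination of the node values of mass $k^{O(1)}$. Comparison with the Taylor polynomial of degree $k-1$ gives
$$\|\phi-\mathsf P\|+\|\phi'-\mathsf P'\|\le\sqrt d\,k^{-k+O(1)}.$$
This defines the numbers $\ell_j'$.

For the interpolation rule, use $\phi(\bar u)+\mathsf P(u)-\mathsf P(\bar u)$, where $\bar u$ is the point nearest to $u$ in a uniform grid on the same block. A grid of $k^{O(1)}$ points makes the mass at most $2$. The error at most doubles. $\blacksquare$

### G.2 Derivatives along the flows

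**Lemma 10.** *There is an absolute constant $C_2$ such that the following holds. Let $t\le1$, $|\rho|\le5/8$, and $\mathcal D=\lambda_1\mathcal D_1+\lambda_2\mathcal D_2$ with $\lambda_1,\lambda_2\in[0,1]$. For $\phi\in\{f,\mathsf u,\mathcal D_2f\}$ and every center $y$,*
$$\|\mathcal D^k\phi\|_{L^2(\mu_\rho\otimes\mathcal N(0,I))}\le\sqrt d\,k^{C_2k}.$$

To prove this, call a tensor field a *diagram* if it is built from the leaves $H$ and $I$ by permutations of indices and the following operations:

- a gradient $\nabla_a$, with $a\in\{v,G,\zeta\}$;
- a divergence $\delta_b$, with $b\in\{v,G\}$, applied to a diagram of order at least three;
- a product $E*E'$, which contracts at least one pair of indices between the factors and leaves at least one free index on each.

The *size* of a diagram is the number of its leaves and gradients plus twice the number of its divergences. All fields here are smooth with polynomial growth, which justifies integration by parts. The product rule gives
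$$\nabla_a\delta_bE=\delta_b\nabla_aE+\Sigma_{ab}*E,\qquad(\delta_bE)*E'=\delta_b(E*E')+E*\nabla_bE',\tag{15}$$
where $\Sigma_{ab}\in\{0,\ I,\ t\rho H,\ I+t\rho^2H\}$. The first identity and adjointness give
$$\|\delta_bE\|^2=\mathbb E\sum_{i,j}\langle\partial_iE_j,\partial_jE_i\rangle+\mathbb E\langle E,\Sigma_{bb}E\rangle\le\|\nabla_bE\|^2+2\|E\|^2.\tag{16}$$

**Lemma 11.** *A diagram $E$ of size at most $n$ satisfies $\|E\|\le\sqrt d\,(2n)^{Cn}$.*

*Proof.* Call a diagram *reduced* if its gradients act only on leaves, possibly repeatedly. By (15), the gradient of a reduced diagram of size $n'$ is a combination, of mass at most $n'$, of reduced diagrams. These have size at most $n'+1$ and no additional divergences. So $E$ is a combination of reduced diagrams of mass at most $n^n$, and we may assume that $E$ is reduced.

Suppose first that $E$ contains no divergence. We claim that $|E_1*E_2|_*\le|E_1|_*|E_2|_*$. Given a split of the free indices, we can call the two groups input and output in such a way that $E_1$ has an input index and $E_2$ has an output index. The resulting matrix is then the product of an unfolding of $E_1$ and an unfolding of $E_2$, each tensored with an identity. This proves the claim.

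Since $t(1-\rho^2)\ge t/2$, Lemma 12 bounds the split norm of a leaf with $j$ gradients by $5^{j+2}(j+2)!$. Hence $|E|\le\sqrt d\,|E|_*\le\sqrt d\,(2n)^{Cn}$.

Otherwise, choose a divergence that lies inside no other, and move it to the outside by the second identity in (15). The factors it passes are disjoint. After reduction, the extra terms therefore have total mass at most $n$, size at most $n$, and fewer divergences. Apply (16) to the leading term and reduce again. Altogether, $\|E\|$ is at most $4n$ times the largest norm of a reduced diagram of size at most $n$ with fewer divergences. Induction on the number of divergences finishes the proof. $\blacksquare$

*Proof of Lemma 10.* Let $\mathsf b=-\lambda_1(tf,0)+\lambda_2\mathsf u$ be the velocity of $\mathcal D$. Then
$$\mathcal D\nabla_aE=\nabla_a\mathcal DE-\sum_b(\nabla_a\mathsf b_b)*\nabla_bE,\qquad\mathcal D\delta_aE=\delta_a\mathcal DE-\sum_b\delta_b\big((\nabla_a\mathsf b_b)*E\big).$$
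The first identity is the product rule. The second is its adjoint, because $\mathcal D$ is skew-adjoint under $d\rho\otimes\mu_\rho\otimes\mathcal N(0,I)$.

We have $\nabla_vf=\rho H$ and $\nabla_\zeta f=H$. Together with (15), this shows that $\nabla_a\mathsf b_b$ is a sum of $O(1)$ diagrams of size $O(1)$, with coefficients that are bounded multiples of $1$, $\rho$ or $\rho^2$. The same holds for $\mathcal DH$, by (8) and $\mathcal D_2H=\delta_G(H*\nabla_vH)$. So $\mathcal D$ turns a diagram of size $n$ into $O(n)$ such terms of size $n+O(1)$.

Each of $\mathcal D_1f=\delta_vH$, $\mathcal D_2f=\rho\,\delta_G(H^2)$ and the two components of $\mathsf u$ is a multiple of the divergence of a diagram of order two. By induction, each component of $\mathcal D^k\phi$ is a combination of mass at most $(Ck)^k$ of terms $\rho^j\delta_bE$, where $j$ and the size of $E$ are $O(k)$. Now apply (16) and Lemma 11. $\blacksquare$

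**Lemma 12** (after [Ope26]). *For $j\ge1$ and $s>0$, we have $|\nabla^jg_s|_*\le3^{j+1}(j+1)!\,s^{(1-j)/2}$.*

*Proof.* Let $X\sim\nu_{s,y}$ and $\Xi=(X,\nabla V(X))/\sqrt{2s}$. By (F1), $\Xi$ satisfies the Poincaré inequality with constant $1$. Let $\psi$ be its cumulant generating function. Define symmetric tensor polynomials $A_i$ by
$$e^{\langle a,x\rangle-\psi(a)}=\sum_{i\ge0}\langle A_i(x),a^{\otimes i}\rangle.$$
Then $\mathbb EA_i(\Xi)=0$ for $i\ge1$, and $\partial_l\langle A_i,T\rangle=\langle A_{i-1},T_{l,\cdot}\rangle$ for symmetric $T$. Repeated use of the Poincaré inequality gives $\|\langle A_i(\Xi),T\rangle\|\le|T|$. So each matrix $\mathsf M_{il}=\mathbb E[A_i(\Xi)\otimes A_l(\Xi)]$ has operator norm at most $1$. Moreover,
$$\psi(a+b)-\psi(a)-\psi(b)=\log\Big(1+\sum_{i,l\ge1}\langle\mathsf M_{il},a^{\otimes i}\otimes b^{\otimes l}\rangle\Big).$$
Expand the logarithm. The part of bidegree $(i,l)$ is a sum of at most $2^{i+l}$ tensor products of these matrices, symmetrized on each side, with coefficients of absolute value at most $1$. Hence the cumulant tensor of $\Xi$ of order $n$ has split norm at most $2^nn!$.

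Finally, $g_s(y)=\mathbb E\nabla V(X)$, and $\nu_{s,y}$ is an exponential family with parameter $y/s$. So $\nabla^jg_s$ equals $s^{-j}(2s)^{(j+1)/2}$ times a block of the cumulant tensor of order $j+1$. $\blacksquare$

## H Auxiliary lemmas

We use the chain rule, convexity and data processing for relative entropy, together with the following facts.

**(F1)** Let $\mu$ be $a$-strongly log-concave. Then (see [BGL14])
$$\operatorname{Var}_\mu\phi\le\tfrac1a\mathbb E_\mu|\nabla\phi|^2,\qquad\mathrm{KL}(\nu\|\mu)\le\tfrac1{2a}\mathbb E_\nu\big|\nabla\log\tfrac{d\nu}{d\mu}\big|^2,\qquad W_2^2(\nu,\mu)\le\tfrac2a\mathrm{KL}(\nu\|\mu).$$
By integration by parts, the second moment of $\mu$ about its mode is at most $d/a$.

**(F2)** Let $\mu$ be $c^{-1}$-strongly log-concave and let $\mathsf N=\mathcal N(0,sI)$. Then $\mu*\mathsf N$ is $(c+s)^{-1}$-strongly log-concave, and
$$\mathrm{KL}(\nu*\mathsf N\|\mu*\mathsf N)\le\frac c{c+s}\mathrm{KL}(\nu\|\mu).$$
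This is the forward step in [CCSW22]. It follows from de Bruijn's identity and (F1).

**(F3)** For any laws $\nu$ and $\mu$, $\mathrm{KL}(\nu*\mathsf N\|\mu*\mathsf N)\le W_2^2(\nu,\mu)/(2s)$. This follows from convexity and the formula for the relative entropy of two Gaussians.

**(F4)** For $0<s\le1$,
$$\tfrac\alpha2I\preceq\nabla^2V_s\preceq I,\qquad|g_s(y)-\nabla V(y)|\le\sqrt{sd}+s|\nabla V(y)|,\qquad|g_s(y)|\le|y-x_\star|+\sqrt d.$$
For the first bound, write $\nabla^2V_s=I/s-\operatorname{Cov}(\nu_{s,y})/s^2$ and apply the Brascamp–Lieb and Cramér–Rao inequalities. For the second, use $g_s(y)=\mathbb E_{\nu_{s,y}}\nabla V$, (F1), and the fact that the mode of $\nu_{s,y}$ is within $s|\nabla V(y)|$ of $y$. The third follows from the first two.

**Proof of (P1)–(P3) and (8).** The heat equation gives
$$\partial_sV_s=\tfrac12\big(\Delta V_s-|g_s|^2\big).\tag{17}$$
Evaluate all functions at $s=t(1-\rho^2)$ and $y+h\rho v$. Then
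$$\partial_\rho\Psi_\rho=h\langle g_s,v\rangle+t\rho|g_s|^2-t\rho\,\Delta V_s=\delta_v(tf_\rho).$$
By the semigroup property, $\int e^{-\Psi_\rho}=(2\pi)^{d/2}e^{-V_t(y)}$ for every $\rho$. This gives (P3). It also shows that the preceding display is the continuity equation for (2), which proves (P1).

For (P2), take standard Gaussians $Z$ and $v$ with correlation $\rho$, and reweight their joint law by $e^{-V(y+hZ)}$. Then $v$ has law $\mu_\rho$, and $v=\rho Z+\sqrt{1-\rho^2}\,\xi$ with $y+hZ\sim\nu_{t,y}$. This representation gives (P2).

Finally, for any smooth function $\phi$ of the scale and the position, direct differentiation gives
$$\mathcal D_1\phi-\delta_v(h\nabla\phi)=-2t\rho\big(\partial_s-\tfrac12\Delta+g_s\cdot\nabla\big)\phi.$$
Differentiating (17) once and twice shows that the operator in parentheses sends $g_s$ to $0$ and $\nabla^2V_s$ to $-(\nabla^2V_s)^2$. This proves (8). $\blacksquare$
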